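# Excluding Disjoint Three-Vertex Paths Makes a k-Minitive Sugeno Integral Almost Matroidal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many binary variables are needed to linearize a Sugeno integral so that the variables of any assignment problem can be left continuous. This amounts to covering the level sets of the capacity by matroids. Fix $k$ and $p$, and consider a simplicial complex on $n$ elements whose minimal non-faces have at most $k$ elements and which has no minor made of $p$ disjoint three-vertex paths. We prove that it contains polynomially many matroids such that every face lies in one of them after deleting $O(\log^{k-1}n)$ elements. For $k$-minitive capacities whose level sets exclude this minor, we obtain polynomial-size linearizations with $O(\log n)$ binary variables per level and the same error. Without the exclusion, linearly many binary variables may be needed even with a linear error. The error cannot be removed in general: for $k=9$ and $p=24$, an exact cover may require $2^{\Omega(n^{1/3})}$ matroids.

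## 1 INTRODUCTION

When agents grade tasks on an ordinal scale, an assignment can be evaluated by a Sugeno integral of their grades. Drissi Oudghiri, Perny, Spanjaard and Hachimi [5] introduced this optimization problem and gave a mixed integer program (MIP) whose size is polynomial for $k$-minitive capacities. Their program keeps all $n^2$ assignment variables binary, and their tests exceeded the time limit at 25 agents. They concluded by asking for an efficient linearization of the integral, which could then serve in other combinatorial problems.

We study a strong form of this request. We look for a description of the capacity with a few binary variables such that, once they are fixed, linear programming suffices whatever the utilities are. A small example shows the difficulty.

**Example 1** *A team succeeds if its senior member $a$ is satisfied, or if both junior members $b$ and $c$ are. Let $z_i=1$ mean that agent $i$ is unsatisfied. The convex hull of the successful outcomes is given by $z\ge0$, $z_a+z_b\le1$ and $z_a+z_c\le1$. If $b$ and $c$ accept only one and the same task, the assignment constraints add $z_b+z_c\ge1$, which creates the vertex $(\frac12,\frac12,\frac12)$. Making $z_a$ binary removes it. With $p$ independent teams, $p$ binary variables are needed (Proposition 2).*

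We show that, for fixed $k$ and up to a polylogarithmic number of agents, independent teams of this kind are the only obstacle. This follows from a structure theorem for set systems (Theorem 1), which has two kinds of predecessors.

– Some results cover the stable sets of a graph by few stable sets. A graph without a large induced matching has polynomially many maximal stable sets [1, 3]. Yolov [12] extended this to hypergraphs of bounded rank without a large matching minor. These hypotheses already fail for partition matroids.

– Other results cover them by few partition matroids. In a graph without $p$ disjoint and mutually non-adjacent induced three-vertex paths, every stable set lies in one of polynomially many induced disjoint unions of cliques. This is due to Lozin and Mosca [9] for $p=2$. Galby et al. [8, Lemma 8] prove it for all $p$ and credit that extension to Lozin. This settles our question for $k=2$, with no error.

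For larger $k$, arbitrary matroids with small circuits appear. We also show that the exact statement known for graphs is false for $k=9$ (Theorem 2).

Section 2 defines linearizations and relates them to matroids. Section 3 proves the structure theorem, and Section 4 the lower bounds. Section 5 turns the covers into MIPs of polynomial size.

## 2 CUTS, MATROIDS AND LINEARIZATIONS

Let $N=[n]$ be the set of agents and $\mathbb L$ a finite ordered scale with extreme grades $\bot$ and $\top$. We write $X+i$ for $X\cup\{i\}$. A *capacity* is a monotone map $v:2^N\to\mathbb L$ with $v(\emptyset)=\bot$ and $v(N)=\top$. Its Sugeno integral is
$$S_v(y)=\bigvee_{A\subseteq N}\Big(v(A)\wedge\bigwedge_{i\in A}y_i\Big).$$

A *complex* is a nonempty family of subsets of $N$, called *faces*, that is closed under taking subsets. Its *circuits* are its minimal non-faces. It is a *$k$-complex* if all its circuits have at most $k$ elements.

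**Definition 1** *For $\lambda\succ\bot$, the cut of $v$ at level $\lambda$ is the complex $\Delta(\lambda)=\{X\subseteq N: v(N\setminus X)\succeq\lambda\}$.*

The faces of a cut are the sets of agents that may be left unsatisfied:
$$S_v(y)\succeq\lambda\iff\{i:y_i\prec\lambda\}\in\Delta(\lambda).\tag{1}$$

The co-Möbius mass $\overline m(C)$ equals $v(N\setminus C)$ if $v(N\setminus C)\prec v((N\setminus C)+i)$ for all $i\in C$, and $\top$ otherwise. Thus $\overline m(C)\ne\top$ exactly when $C$ is a circuit of some cut. We call $v$ *$k$-minitive* if $\overline m(C)=\top$ whenever $|C|>k$, that is, if all its cuts are $k$-complexes. This is condition (i) of [5, Definition 6]. (The test in [5, Proposition 3] is more restrictive: it rejects the 1-minitive capacity with $S_v(y)=y_1$.) Every complex other than $2^N$ is the cut of a two-valued capacity.

For a face $Z$ of $\Delta$, let $\Delta_Z=\{A\subseteq N:A\cup Z\in\Delta\}$. Let $\Delta|Y$ denote the family of faces contained in $Y$.

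**Definition 2** *A minor of $\Delta$ is a complex $\Delta_Z|Y$, where $Z\in\Delta$ and $Y\cap Z=\emptyset$, taken up to isomorphism. The complex $pP_3$ has elements $a_i,b_i,c_i$ and circuits $\{a_i,b_i\}$ and $\{a_i,c_i\}$, for $i\in[p]$.*

Taking a minor means declaring some agents unsatisfied and some others satisfied. The complex $pP_3$ describes $p$ teams as in Example 1, all of which must succeed.

We identify a matroid with its complex of independent sets. If $M$ is a matroid and $Z\in M$, then $M_Z$ is a matroid. A *fork* of a complex is a set $X$ with three distinct elements $a,b,c\notin X$ such that $X+a$ and $X+b+c$ are faces, while $X+a+b$ and $X+a+c$ are not. A complex is a matroid if and only if it has no fork [10, Theorem 39.1].

At level $\lambda$, the utilities $u_{ij}$ define the bipartite graph $G$ of pairs $(i,j)$ with $u_{ij}\succeq\lambda$. Let $P(G)$ be the set of $z\in[0,1]^n$ for which some doubly stochastic matrix $x$ satisfies $z_i\ge1-\sum_{j:(i,j)\in G}x_{ij}$ for all $i$. Call a nonempty polytope $P\subseteq[0,1]^n$ *assignment-integral* if it is down-closed in $[0,1]^n$ and $P\cap P(G)$ has only integral vertices for every $G$.

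**Definition 3** *A linearization of $\Delta$ with $d$ binary variables and error $e$ is a list of at most $2^d$ assignment-integral polytopes such that:*

*(i) all their integral points are indicator vectors of faces of $\Delta$;*

*(ii) every face of $\Delta$, after deleting at most $e$ agents, has its indicator vector in one of them.*

The binary variables select a polytope of the list (see Section 5). All our lower bounds refer to this definition.

**Proposition 1** *The assignment-integral polytopes are exactly the independence polytopes of matroids.*

**Proof** The set $\mathbf 1-P(G)$ is the independence polytope of the transversal matroid of $G$. So $P(G)$ is the spanning set polytope of the dual matroid. Independence polytopes and spanning set polytopes are integral generalized polymatroids, and the intersection of two of these is integral [6, 7].

Conversely, let $P$ be assignment-integral. Taking $G$ complete shows that $P$ is the convex hull of a complex. Suppose this complex has a fork $(X,a,b,c)$. Let $b$ and $c$ accept a single common task, and let the other agents accept all tasks. Then $P(G)=\{z\in[0,1]^n:z_b+z_c\ge1\}$. The face of $P\cap P(G)$ where $z=1$ on $X$ and $z=0$ outside $X+a+b+c$ has the fractional vertex of Example 1, a contradiction. ■

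Accordingly, a *cover of $\Delta$ with error $e$* is a list of matroids contained in $\Delta$ such that every face belongs to one of them after deleting at most $e$ elements.

## 3 COVERS OF POLYNOMIAL SIZE

**Theorem 1** *Fix $k\ge2$ and $p\ge1$. Given the circuits of a $k$-complex $\Delta$ on $n\ge2$ elements with no $pP_3$ minor, one can compute in polynomial time a cover of $\Delta$ with error $O(\log^{k-1}n)$. The cover consists of polynomially many matroids, and their circuits have at most $k$ elements.*

Throughout this section, $\Delta$ is as in the theorem, and constants depend only on $k$ and $p$. We first cover $\Delta$ exactly by complexes that fit inside a matroid on every small set. We then replace each of them by a single matroid.

### 3.1 Obstructions

**Definition 4** *An obstruction of a complex $\Gamma$ is a family $Q$ of faces such that no matroid $M\subseteq\Gamma$ contains all members of $Q$. Its support is the union of its members, and its size is the size of its support. Obstructions $Q_1,\dots,Q_h$ are compatible if $S_1\cup\dots\cup S_h\in\Gamma$ for all choices of $S_i\in Q_i$.*

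**Lemma 1** *In a matroid, let $K,W_1,\dots,W_k$ be pairwise disjoint sets with $|K|<k$. If $W=\bigcup_iW_i$ is independent and every $K\cup W_i$ is dependent, then $K$ is dependent.*

**Proof** Otherwise every $W_i$ is dependent after contracting $K$. The rank of $K\cup W$ is then at most $|K|+|W|-k<|W|$, a contradiction. ■

**Lemma 2** *For every $s$ there is a constant $h(s)$ such that $\Delta$ does not have $h(s)$ compatible obstructions of size at most $s$.*

**Proof** Suppose that there are very many. Number the elements of each support. After discarding some obstructions, we may assume that all are copies of one family $F$ of subsets of $[s']$, where $s'\le s$.

A *word* is a finite sequence of subsets of $[s']$, and a *subword* is a subsequence. To *place* a word of length $l$ at indices $i_1<\dots<i_l$ is to take the union of the corresponding subsets of the supports of $Q_{i_1},\dots,Q_{i_l}$. By Ramsey's theorem, we can keep any prescribed number $H\ge k$ of indices so that, for each word of length at most $k$, either all its placements are faces or none is.

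Call a word *good* if all its subwords of length at most $k$ give faces. Since $\Delta$ is a $k$-complex, a placement of a word is a face exactly when the word is good. By compatibility, all words over $F$ are good.

A *context* is a pair of words $(\alpha,\beta)$ such that $\alpha\varphi\beta$ is good for every word $\varphi$ over $F$. The pair of empty words is one. Choose a context that minimizes the cardinality of
$$A(\alpha,\beta)=\{T\subseteq[s']:\alpha T\beta\text{ is good}\},$$
and write $A$ for this family. There are finitely many possibilities for $F$ and for the set of good words, so we may assume that $H\ge|\alpha|+p+|\beta|$.

Let $\omega$ be a word over $F$ that has every word of $F^k$ as a subword. Then $(\alpha,\omega\beta)$ is a context and $A(\alpha,\omega\beta)\subseteq A$, so equality holds. Hence $\alpha T\omega\beta$ is good for every $T\in A$, which implies that $(\alpha T,\beta)$ is a context. Again $A(\alpha T,\beta)=A$ by minimality. By induction,
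$$\alpha T_1\cdots T_p\beta\text{ is good for all }T_1,\dots,T_p\in A.\tag{2}$$

Placed at an index $i$, the family $A$ is a complex that contains $Q_i$ and is contained in $\Delta$. So it is not a matroid, and it has a fork $(X_0,a,b,c)$. Place the word $\alpha X_0\cdots X_0\beta$, with $p$ copies of $X_0$, and call the result $X$. Let $a_i,b_i,c_i$ be the copies of $a,b,c$ at the $i$th middle index.

By (2), adding either $\{a_i\}$ or $\{b_i,c_i\}$ to $X$, for every $i$, gives a face. By the definition of $A$, neither $X+a_i+b_i$ nor $X+a_i+c_i$ is a face. No element of the $i$th triple lies in $X$ or in another triple, since otherwise one of these faces would contain one of these non-faces. We have found a $pP_3$ minor, a contradiction. ■

From now on, $s=2k+2k^{k+2}$.

### 3.2 Complexes without small obstructions

**Definition 5** *Consider a sequence $(Q_1,B_1),\dots,(Q_t,B_t)$, where each $Q_i$ is a family of subsets of a set of size at most $s$, and $B_i\subseteq N$. A selection is a union $S_1\cup\dots\cup S_t$ with $S_i\in Q_i\cup\{B_i\}$. The sequence is a chain if:*

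*(i) every selection is a face of $\Delta$;*

*(ii) each $Q_i$ is an obstruction of $\Delta_Z$ for some selection $Z$ of the first $i-1$ terms.*

The only selection of the empty chain is $\emptyset$. The random extraction in the next proof follows an idea of Yolov [12].

**Lemma 3** *The length of a chain is bounded by a constant.*

**Proof** Fix $i$, together with a selection $Z$ as in (ii) and the members that form it. For each subset $A$ of the support of $Q_i$ with $A\cup Z\notin\Delta$, choose a circuit inside $A\cup Z$. Let $X_i$ be the set of elements of $Z$ that these circuits use. Then $|X_i|\le c:=k2^s$, and $\Delta_{X_i}$ agrees with $\Delta_Z$ on the support of $Q_i$.

The family $Q_i'=\{S\cup X_i:S\in Q_i\}$ is an obstruction of $\Delta$. Indeed, if a matroid $M\subseteq\Delta$ contained it, the restriction of $M_{X_i}$ to the support of $Q_i$ would contradict (ii). The set $X_i$ is covered by prescribed members of at most $c$ earlier terms.

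Independently for each index $j$, declare it active with probability $1/2$, and otherwise give it a uniformly random member of $Q_j\cup\{B_j\}$. Keep $i$ if it is active and the earlier terms just mentioned are inactive and receive their prescribed members. This has probability at least $\frac12(2^{s+1}+2)^{-c}$.

The obstructions $Q_i'$ of the kept indices are compatible, because each union of their members, one from each, lies in a selection. By Lemma 2, fewer than $h(s+c)$ indices are kept. Taking expectations bounds the length. ■

The next proof adapts the induction used in [1, 8, 12].

**Lemma 4** *One can compute in polynomial time a list of $s$-complexes whose union is $\Delta$, none of which includes an obstruction of $\Delta$ of size at most $s$.*

**Proof** A *sketch* is a complex whose faces have at most $s$ elements. It *captures* a set $J$ if it contains all subsets of $J$ of size at most $s$.

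Fix a chain, and let $\mathcal Z$ be its set of selections. A sketch $A$ is *clean* for this chain if, for all $Z\in\mathcal Z$ and all $Y$ with $|Y|\le s$, some matroid $M$ satisfies $A|Y\subseteq M\subseteq\Delta_Z|Y$. This can be tested in polynomial time. The sketch $\{\emptyset\}$ is clean. Any clean sketch can be extended greedily to a *maximal* one, to which no single set can be added.

For a sketch $A'$ and a set $B$, let $A'*B=\{T:|T|\le s,\ T\setminus B\in A'\}$. If $A'$ is clean for the chain extended by $(Q,B)$, then $A'*B$ is clean for the original chain. To see this, take the matroid given for $Y\setminus B$ and the selection $Z\cup B$, and add the elements of $Y\cap B$ as coloops.

We define the *list* of a chain recursively. It consists of:

– one maximal clean sketch;

– one maximal clean extension of $A'*B$, for each pair $(Q,B)$ that extends the chain and has $|B|\le1+|\mathcal Z|2^sk^2$, and each $A'$ in the list of the extended chain.

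By Lemma 3, the depth of the recursion and $|\mathcal Z|$ are bounded. Hence the lists have polynomial size and are computed in polynomial time.

*Claim: if $J\cup Z\in\Delta$ for all $Z\in\mathcal Z$, then some sketch in the list captures $J$.*

We use downward induction on the length of the chain and, for a given chain, induction on $|J|$. The case $J=\emptyset$ is clear. Otherwise take $g\in J$ and a sketch $A$ in the list that captures $J-g$. Suppose that $A$ does not capture $J$, and let $\sigma$ be a minimal subset of $J$ of size at most $s$ outside $A$. The sketch $A\cup\{\sigma\}$ is contained in every $\Delta_Z$ but is not clean. So it includes an obstruction $Q$ of some $\Delta_Z$, of size at most $s$.

Consider $Z\in\mathcal Z$ and a set $K\in A$ in the support of $Q$, with $|K|<k$. Choose a maximal family of pairwise disjoint nonempty sets $W\subseteq(J-g)\setminus K$ with $|W|<k$ and $K\cup W\notin\Delta_Z$. It has fewer than $k$ members. Otherwise the union of $k$ of them would belong to $A$, and Lemma 1 would contradict cleanliness on a set of size less than $k^2$. Let $B$ consist of $g$ and the elements of all these families. Then $B\subseteq J$ and $|B|\le1+|\mathcal Z|2^sk^2$.

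We check that $(J\setminus B)\cup T\cup Z\in\Delta$ for all $T\in Q\cup\{B\}$ and $Z\in\mathcal Z$. This is clear for $T=\sigma$ and $T=B$, which are subsets of $J$. Let $T\in A$, and suppose that the union contains a circuit $C$. Put $K=C\cap T$ and $W=C\setminus(T\cup Z)$. Both are nonempty, because $J\cup Z$ and $T\cup Z$ are faces. So both have fewer than $k$ elements. Since $W$ avoids $B$, this contradicts the maximality of the family chosen for $Z$ and $K$.

Thus $(Q,B)$ extends the chain, and by induction some $A'$ in the list of the extended chain captures $J\setminus B$. Then $A'*B$ captures $J$, which proves the claim.

For each sketch in the list of the empty chain, output the complex of sets that it captures. This complex is contained in $\Delta$ because $s\ge k$. By cleanliness it includes no obstruction of size at most $s$. ■

### 3.3 From a complex to a matroid

The complexes of Lemma 4 need not be matroids, nor lie in a matroid contained in $\Delta$. The next lemma completes the proof of Theorem 1.

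**Lemma 5** *Let $\mathcal C$ be a complex produced by Lemma 4. One can compute in polynomial time a matroid $M\subseteq\Delta$, with circuits of size at most $k$, such that every face of $\mathcal C$ belongs to $M$ after deleting $O(\log^{k-1}n)$ elements.*

**Proof** *Forced sets.* We use the standard device of replacing a sunflower by its kernel. For a complex $\mathcal B\subseteq\Delta$, let $D(\mathcal B)$ be the least family that contains the circuits of $\Delta$ and obeys the following rule:

> If $K,W_1,\dots,W_k$ are pairwise disjoint, the $W_i$ are nonempty, $\bigcup_iW_i\in\mathcal B$, and every $K\cup W_i$ belongs to $D(\mathcal B)$, then $K\in D(\mathcal B)$.

The members of $D(\mathcal B)$ have at most $k$ elements. They can be computed in polynomial time by decreasing size. If $\mathcal B$ shrinks, so does $D(\mathcal B)$.

By Lemma 1, each $K\in D(\mathcal B)$ has a *certificate*: a family of faces of $\mathcal B$ such that $K$ is dependent in every matroid $M\subseteq\Delta$ containing them. It consists of the sets $\bigcup_iW_i$ used in a derivation of $K$. A derivation has at most $1+k+\dots+k^{k-1}\le k^k$ applications of the rule, so the certificate involves at most $k^{k+2}$ elements.

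*The procedure.* Start with $U_0=\emptyset$ and $\mathcal C_0=\mathcal C$. At step $t$, let
$$\Gamma_t=\{J:J\cup U_t\text{ contains no member of }D(\mathcal C_t)\}\subseteq\Delta.$$
We maintain the invariant that $\mathcal C_t$ is a complex contained in $\Gamma_t$. It holds for $t=0$, since a member of $D(\mathcal C)\cap\mathcal C$ and its certificate would form an obstruction of size at most $s$ in $\mathcal C$.

If $\Gamma_t$ is a matroid, we output it. Its circuits have at most $k$ elements.

Otherwise $\Gamma_t$ has a fork $(X,a,b,c)$, and necessarily $a,b,c\notin U_t$. There are members $D_1\subseteq(X\cup U_t)+a+b$ and $D_2\subseteq(X\cup U_t)+a+c$ of $D(\mathcal C_t)$, with $a,b\in D_1$ and $a,c\in D_2$. Replacing $X$ by $(D_1\cup D_2)\setminus\{a,b,c\}$ gives another fork. It has bounded size, so it can be found by enumeration.

Let $Q_t$ consist of $X+a$, $X+b+c$ and certificates of $D_1$ and $D_2$. It is an obstruction of $\Delta$ of size at most $s$, and all its members belong to $\Gamma_t$. We choose $Z_t\in Q_t$ as explained below and set
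$$U_{t+1}=U_t\cup Z_t,\qquad\mathcal C_{t+1}=\{J\in\mathcal C_t:J\cup Z_t\in\Gamma_t\}.$$
The invariant is preserved, because $Z_t\in\Gamma_t$ and $D(\mathcal C_{t+1})\subseteq D(\mathcal C_t)$.

*The choice of $Z_t$.* A set $T$ with $|T|\le k$ is *alive* at step $t$ if $T\cup U_t\in\Delta$. It is *threatened* at step $t$ if it is alive and $T\cup U_t\cup S\notin\Delta$ for some $S\in Q_t$. Let $\rho=2^s/(2^s-1)$. Give an alive set the weight $\rho^j$, where $j$ is the number of earlier steps at which it was threatened. Give the other sets weight $0$.

If $Z_t$ were uniform in $Q_t$, a threatened set would stay alive with probability at most $1/\rho$. Hence some choice of $Z_t$ does not increase the total weight, and we make such a choice. The total weight is then always at most $(n+1)^k$. So each set is threatened at most $\theta=1+k\log_\rho(n+1)$ times.

*The number of steps.* Let $h=h(s)$, and suppose that there are more than $h(1+(hs+1)^k\theta)$ steps. Choose steps $t_1>\dots>t_h$ as follows. Let $t_1$ be the last step. Let $t_{i+1}$ be the latest step before $t_i$ that threatens no subset of the union of the supports of $Q_{t_1},\dots,Q_{t_i}$. Each choice skips at most $(hs+1)^k\theta$ steps, so all the choices are possible.

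We claim that $S_1\cup\dots\cup S_i\cup U_{t_i}\in\Delta$ whenever $S_j\in Q_{t_j}$ for $j\le i$. This holds for $i=1$. If it holds for $i$ but fails for $i+1$, take a circuit in $S_1\cup\dots\cup S_{i+1}\cup U_{t_{i+1}}$. Its intersection with $S_1\cup\dots\cup S_i$ is alive at step $t_{i+1}$, since $U_{t_{i+1}}\subseteq U_{t_i}$. It is also threatened at that step, a contradiction.

The $h$ obstructions are therefore compatible, contrary to Lemma 2. So the procedure stops after $O(\log n)$ steps, and the final set $U$ has $O(\log n)$ elements.

*The error.* Let $J_0\in\mathcal C$. Given $J_t\in\mathcal C_t$, consider each $K\subseteq U_{t+1}$ with $|K|<k$ and $K\not\subseteq U_t$. Choose a maximal family of pairwise disjoint nonempty sets $W\subseteq J_t\setminus U_{t+1}$ with $K\cup W\in D(\mathcal C_t)$. Since $U_{t+1}$ contains no member of $D(\mathcal C_t)$, the rule implies that this family has fewer than $k$ members. Delete the elements of all these families from $J_t$ to obtain $J_{t+1}$.

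Suppose that $J_{t+1}\cup U_{t+1}$ contains a member $E$ of $D(\mathcal C_t)$. Then $W=E\setminus U_{t+1}$ is nonempty. Moreover $K=E\cap U_{t+1}$ is not contained in $U_t$, because $J_t\in\Gamma_t$. This contradicts maximality, so $J_{t+1}\in\mathcal C_{t+1}$.

Each $K$ is considered at only one step and costs at most $k^2$ elements. At most $k^2(|U|+1)^{k-1}$ elements are deleted in total. By the invariant, the remaining set belongs to the output matroid. ■

## 4 LOWER BOUNDS

### 4.1 The excluded minor is necessary

A *corner* of $pP_3$ is one of its $2^p$ maximal faces. It contains either $\{a_i\}$ or $\{b_i,c_i\}$ for each $i$.

**Proposition 2** *A matroid contained in $pP_3$ contains at most one corner. Every cover of $pP_3$ with error at most $p/10$ has at least $2^{2p/5}$ matroids.*

**Proof** Two distinct corners $I,I'$ in the matroid would both be bases. We may assume that $b_i,c_i\in I$ and $a_i\in I'$. No element of $I'$ can then augment $I-b_i$, a contradiction.

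Let $e=\lfloor p/10\rfloor$, and fix a matroid and a set of $e$ triples. Apply the first statement to the other triples. It shows that at most $2^e$ corners belong to the matroid after deletions within the fixed triples. One matroid therefore serves at most $\binom pe2^e\le2^{3p/5}$ corners. ■

### 4.2 The error is necessary

**Theorem 2** *For every $q>408$ there is a $9$-complex on $n=8q^2(q+1)$ elements that has no $24P_3$ minor, and whose covers with error $0$ all have at least $2^q$ matroids.*

The complex is built from matroids indexed by the points of a circle. Every small face lies in one of these matroids, which rules out the minor. Many large faces lie in none of them.

**Proof** *The frame.* Let $m=q+2$. The frame has two *sides*, $w_1,\dots,w_m$ and $w_1',\dots,w_m'$, which share exactly the points $w_1=w_1'$ and $w_m=w_m'$. On the first side, the *seed* is $\{w_1,w_2,w_3\}$. The *links* are
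$$\Lambda_i=\{w_{i-3},w_{i-1},w_i\}\qquad(4\le i\le m).$$
The second side has a seed and links defined in the same way. The differences of indices within a link are $1$, $2$ and $3$, so two links share at most one point.

The elements of $\mathbb Z_{2q}$ are called *slots*. For $1\le r\le q-1$, put $i=m+1-r$ and declare the following sets to be the *lines* at slot $r$:

– the set $\{w_1,\dots,w_{i-1}\}$;

– the links $\Lambda_j$ with $j>i$;

– the whole second side.

At slot $q+r$, exchange the roles of the sides. Any two lines share at most one point. Hence, at each slot other than $0$ and $q$, the sets of size at most two and the triples contained in no line form a matroid of rank three.

We give each triple of the frame a *lifetime*, which is a set of slots:

| Triple | Lifetime |
|---|---|
| *mixed*: contained in neither side | all slots except $0$ and $q$ |
| seed | $\emptyset$ |
| link $\Lambda_i$ | $\{m+1-i\}$ |
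| *arc triple*: any other triple of the first side, with largest index $c$ | $\{m+1-c,\dots,q\}$ |

For the links and arc triples of the second side, add $q$ to these slots. By inspection of the lines, a slot other than $0$ and $q$ belongs to the lifetime of a triple exactly when the triple is independent at that slot.

*The complex.* There are $q$ *blocks*, numbered $0,\dots,q-1$. Each consists of $4q$ disjoint copies of the frame, called *branches*. This gives $n=8q^2(q+1)$ elements. In block $j$, all lifetimes are shifted by $j$, and we say that block $j$ *owns* the slots $j$ and $j+q$. Thus:

– a mixed triple misses exactly the slots owned by its block;

– a link has a single slot, which is owned by another block;

– an arc triple has at most $q$ consecutive slots, and its block owns the last of them and no other.

Call a set *admissible* if it meets every branch in at most three points and, in each block, meets at most one branch in three points. These three-point intersections are its *tokens*. Let $\Delta$ consist of the admissible sets in which every choice of at most three tokens has a common slot in their lifetimes. This is a $9$-complex.

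*Matroids inside $\Delta$.* Let $t$ be a slot, owned by block $j$. In any other block, the admissible sets whose token, if there is one, has $t$ in its lifetime form a matroid.

To check this, take two such sets with $|I'|>|I|$. If, in some branch, $I$ has fewer than two points and fewer points than $I'$, augment $I$ there. Otherwise, counting shows that $I'$ has a token, that $I$ has none, and that $I$ has two points in the branch of this token. Then augment $I$ in the rank-three matroid of that branch.

In block $j$, let $X$ be either empty or a triple with $t$ in its lifetime. Allow at most two points in each branch, except that in the branch containing $X$, if $X\ne\emptyset$, we allow exactly the subsets of $X$. This is also a matroid.

Let $M(t,X)$ be the direct sum of these matroids over all blocks. It is contained in $\Delta$. An admissible set all of whose tokens have $t$ in their lifetimes belongs to $M(t,X)$, where $X$ is its token in block $j$, or is empty if there is none.

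*There is no $24P_3$ minor.* Suppose that $\Delta_Z|Y$ is such a minor. Each of its 48 circuits comes from a circuit of $\Delta$ inside $Y\cup Z$. Keeping only the elements of $Z$ that these circuits use, we may assume that $S=Y\cup Z$ has at most $17\cdot24=408$ elements. Fix a slot $t_0$ owned by a block disjoint from $S$. We show that the tokens of any face $J\subseteq S$ have a common slot $t$.

– If some token is a link, take its slot.

– If there is no link but there is an arc triple, fix the lifetime $R$ of one arc triple. The lifetime of any other arc token meets $R$ in an interval, since both have at most $q$ of the $2q$ slots. These intervals meet pairwise, because any three tokens have a common slot. So they all contain the earliest of their right endpoints (take the end of $R$ if there is no other arc token). This slot is the last slot of some arc token and is owned by its block. The mixed tokens lie in other blocks, so their lifetimes contain it too.

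– If all tokens are mixed, take $t_0$.

Hence $J\in M(t,X)$ for a suitable $X$. If $X\neq\emptyset$, it is an arc triple of $S$, and it determines $t$. If $X=\emptyset$, then $t$ is $t_0$ or the slot of a link in $S$. So at most $\binom{408}3+1<2^{24}$ matroids contained in $\Delta$ cover all faces inside $S$.

On the other hand, by Proposition 2 applied to $M_Z|Y$, a matroid $M\subseteq\Delta$ contains $Z\cup I$ for at most one corner $I$. There are $2^{24}$ corners, a contradiction.

*Many matroids are needed.* The *critical pairs* of the frame are $\{w_1,w_m\}$ and the pairs $\{w_{i-3},w_{i-1}\}$ and $\{w'_{i-3},w'_{i-1}\}$ for $4\le i\le m$. There are $2q-1$ of them. Let $T_0=\{w_1,w_2,w_2'\}$, which is a mixed triple.

Draw a random set $I$ as follows, independently in each block. Put $T_0$ in a uniformly chosen branch, and put an independent uniformly chosen critical pair in every other branch. Any three mixed tokens have a common slot, so $I\in\Delta$. It suffices to show that $\Pr[I\in M]\le2^{-q}$ for every matroid $M\subseteq\Delta$.

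We may assume that $M$ contains some outcome $I_0$. In $M$, every block has rank at most $8q+1$, while $|I_0|=q(8q+1)$. So the ranks of the blocks add up to the rank of $M$, and $M$ is the direct sum of its restrictions to the blocks.

Seeds are dependent in $M$, since they are not faces of $\Delta$. Links are dependent too. Indeed, the slot of a link is owned by another block, and the token of $I_0$ in that block misses this slot. If the link were independent, its union with that token would belong to $M$ but not to $\Delta$.

Suppose that all critical pairs of a branch are independent in $M$. The seed has rank at most two, and each $w_i$ with $i\ge4$ is spanned by $w_{i-3}$ and $w_{i-1}$. So the first side has rank at most two, and the same holds for the second. Both are then spanned by $\{w_1,w_m\}$, and $T_0$ is dependent. Thus, in every branch, $T_0$ or some critical pair is dependent.

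Consider one block. If $T_0$ is dependent in at least half of its branches, the part of $I$ in this block is independent with probability at most $1/2$. Otherwise more than $2q$ branches have a dependent critical pair, and at least $2q$ of these receive a random pair. The probability is then at most $(1-\frac1{2q-1})^{2q}<\frac12$. Multiplying over the blocks gives $\Pr[I\in M]\le2^{-q}$. ■

**Remark 1** A single matroid $M(t,\emptyset)$ contains every outcome $I$ after one element is deleted, namely a point of its token in the block that owns $t$. For these faces, allowing one error reduces the number of matroids from at least $2^q$ to one.

## 5 A MIP FORMULATION

We use disjunctive programming [2]. Given bounded polyhedra, one scales the system of the $l$th by a weight $\mu_l\ge0$, requires $\sum_l\mu_l=1$, and adds up the scaled points. This describes the convex hull of their union. To describe the union itself, give the polyhedra distinct codes $\gamma_l\in\{0,1\}^d$ and require $\sum_l\mu_l\gamma_l$ to be a vector of $d$ binary variables, as in [11]. This forces one weight to equal $1$.

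**Proposition 3** *Fix $k$. Given the circuits of a matroid whose circuits have at most $k$ elements, one can compute in polynomial time an extended linear formulation of its independence polytope.*

**Proof** We use induction on $k$. For $k\le1$, the polytope is a face of the cube. Direct sums give products of polytopes, so we may assume that the matroid $M$ is connected and has at least two elements.

We use a lemma of Seymour (see [4]): if $C$ is a largest circuit of a connected matroid $M$, then every circuit of the contraction $M/C$ has fewer than $|C|$ elements.

Let $A$ be independent in $M$, and let $A_1$ be a basis of $A\setminus C$ in $M/C$. Then $|A\setminus A_1|\le k-1$. Let $Y$ be the union of $A\cap C$ and the fundamental circuits in $M/C$, with respect to $A_1$, of the elements of $A\setminus(C\cup A_1)$. Then $Y\subseteq A$ and $|Y|\le k^2$. Since $Y\cap A_1$ spans $Y\setminus C$ in $M/C$, the set $A\setminus Y$ is independent in $M/(C\cup Y)$.

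Conversely, if $Y$ is independent in $M$, then its union with any independent set of $M/(C\cup Y)$ is independent in $M$. So $M$ is the union, over polynomially many sets $Y$, of the direct sum of the free matroid on $Y$ and $M/(C\cup Y)$. The latter has circuits of size at most $k-1$. Induction and disjunctive programming finish the proof. ■

**Theorem 3** *Fix $k\ge2$, and let $\mathcal K$ be a minor-closed class of $k$-complexes.*

*(i) If $\mathcal K$ omits some $pP_3$, then every member on $n$ agents has a linearization with $O(\log n)$ binary variables and error $O(\log^{k-1}n)$. It has a MIP description of polynomial size, computable in polynomial time from the circuits.*

*(ii) Otherwise, for every $n$ divisible by $3$, some member on $n$ agents needs at least $2n/15$ binary variables in every linearization with error at most $n/30$.*

*For $k=9$, some class of type (i) has members on arbitrarily many agents that need $\Omega(n^{1/3})$ binary variables in every linearization with error $0$.*

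**Proof** By Proposition 1, linearizations are covers. Part (i) follows from Theorem 1 and Proposition 3. Part (ii) follows from Proposition 2. For the last statement, take all minors of the complexes of Theorem 2. ■

We finally combine the levels of a capacity. For an assignment $\pi$, write $u(\pi)$ for its utility vector.

**Corollary 1** *Fix $k\ge2$ and $p\ge1$. Let $v$ be a $k$-minitive capacity, given by its co-Möbius masses, none of whose cuts has a $pP_3$ minor. For any utility matrix, one can build in polynomial time a MIP with continuous assignment variables and $O(\log n+\log|\mathbb L|)$ binary variables, whose optimal level $\lambda^*$ satisfies:*

*(i) $\lambda^*\succeq\max_\pi S_v(u(\pi))$;*

*(ii) some assignment reaches $\lambda^*$ once the utilities of $O(\log^{k-1}n)$ agents are raised to $\top$.*

**Proof** Let $e$ be an integer bound on the error in Theorem 1. For each $\lambda\succ\bot$ and each matroid $M$ in the cover of $\Delta(\lambda)$, consider the system
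$$\begin{cases}x\text{ is doubly stochastic},\\ z\text{ lies in the independence polytope of }M,\\ \xi\in[0,1]^n,\quad\sum_i\xi_i\le e,\\ z_i+\xi_i+\sum_{j:u_{ij}\succeq\lambda}x_{ij}\ge1\quad\text{for all }i\in N.\end{cases}$$
For $\lambda=\bot$, keep only the first line and set $z=\xi=0$. The MIP selects a feasible system of highest level. Statement (i) follows from (1) and the definition of a cover.

Suppose that a system of level $\lambda\succ\bot$ is feasible. Let $r_M$ be the rank function of $M$, and $r_G$ that of the transversal matroid at level $\lambda$. Summing the last constraint over a set $A$ gives
$$|A|\le r_M(A)+\min(e,|A|)+r_G(A).$$
By the matroid union theorem [10, Chapter 42], $N$ is then the union of an independent set of $M$, a set of at most $e$ agents, and a set that can be matched at level $\lambda$. Extend this matching to an assignment, and raise the utilities in the second set to $\top$. The agents below $\lambda$ now form a face of $\Delta(\lambda)$, and (ii) follows from (1). ■

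The polytopes of Theorem 3 do not depend on the utilities. They remain integral when intersected with the spanning set polytope of any matroid. They therefore apply equally to spanning trees, when each agent is attached to an edge and is satisfied if that edge is chosen.

## 6 CONCLUSION

Table 1 collects the bounds. For fixed $k$ and $p$, a cut of a $k$-minitive capacity with no $pP_3$ minor is, up to polylogarithmically many agents, a union of polynomially many matroids. Large $pP_3$ minors rule out small covers, and for $k\ge9$ some error is unavoidable in covers of polynomial size.

| Minor-closed class of $k$-complexes | Error | Binary variables | Source |
|---|---|---|---|
| omits some $pP_3$, $k=2$ | $0$ | $O(\log n)$ | [8, 9] |
| omits some $pP_3$, $k$ fixed | $O(\log^{k-1}n)$ | $O(\log n)$ | Theorem 1 |
| one class omitting $24P_3$, $k=9$ | $0$ | $\Omega(n^{1/3})$ | Theorem 2 |
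| contains every $pP_3$ | $n/30$ | $\Omega(n)$ | Proposition 2 |

**Table 1:** Worst-case number of binary variables in a linearization.

The degrees of our polynomials depend on $k$ and $p$ through Ramsey's theorem, so the formulations are of theoretical interest only. We have not determined whether a constant error suffices in Theorem 1, whether the error can be removed for $3\le k\le8$, or whether excluding $pP_3$ always allows an exact linearization with $o(n)$ binary variables.
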